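# Limits of Local Q-Functions: Tight Bounds for Deterministic Continuous Projections in co-MARL

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based algorithms for cooperative multi-agent reinforcement learning compress a global Q-function into a few local values and act on those values. Multi-agent optimistic soft Q-learning (MAOSQL) proposes one such projection as a remedy for miscoordination, but its guarantee requires hyper-parameters matched to the action gaps of the game. We determine how much any deterministic continuous projection can guarantee without this knowledge.

Suppose there are $A$ joint actions and $T$ adaptive rounds of $d$ values each. Then the worst-case fraction of the optimal reward is at most $(d+1)^T/A$, even with arbitrary tie-breaking and correlated play. With $q=\lceil A/(d+1)^T\rceil$, the best fraction is exactly $1/q$ whenever $q$ is a prime power. For every other $q\ge2$, the formula fails in some instance.

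We then show that the optimistic projection reaches this limit asymptotically. For $N$ agents with a fixed number $m$ of actions, $(1+o(1))N/\log_mN$ rounds are necessary and sufficient to find a near-optimal joint action in every game. The matching algorithm uses exactly computed local values, correlated reference policies and a very large optimism parameter.

## 1 Introduction

In cooperative multi-agent reinforcement learning (co-MARL), several agents choose their actions separately and receive a common reward. A team of $N$ agents with $m$ actions each has $m^N$ joint actions in every state. Value-based methods usually summarize them by $Nm$ local values, one for each action of each agent.

The paper that introduced MAOSQL, cited below as [MAOSQL], treats this summary as a *projection* and makes its design the central question. A projection can cause miscoordination: when several joint actions are optimal, the agents may combine parts of different ones. The proposed remedy is an optimistic average over a reference policy, which is meant to break ties. The resulting near-optimality theorem assumes that the tie-broken optimum is unique and that the hyper-parameters exceed thresholds set by the action gaps. This leaves open whether a better projection, or a better rule for acting on it, could remove these conditions.

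In this paper, we answer the question for all deterministic continuous projections, including adaptive sequences of them.

1. **One projection is not enough.** From $Nm$ local values, no rule guarantees more than a fraction $(Nm+1)/m^N$ of the optimal reward. Uniform guessing already guarantees $1/m^N$. Each further round multiplies the bound by only $Nm+1$, and this is tight up to rounding when correlated play is allowed (Theorem 2). The proof extends the topological Tverberg theorem to adaptive measurements (Theorem 1).

2. **In one round, the optimistic projection is almost the best possible.** When a Hamming code of length $N$ over $m$ symbols exists, using it as the reference attains the fraction $(N(m-1)+1)/m^N$. This holds in the limit of large optimism and uses correlated play (Theorem 3).

3. **Over many rounds, it is asymptotically optimal.** For fixed $m$, suitable correlated references and large optimism give a near-optimal deterministic joint action after $(1+o(1))N/\log_mN$ rounds. No uniqueness or gap assumption is needed. No other continuous projections onto $Nm$ values improve the leading constant (Theorem 4 and Corollary 3).

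These are worst-case statements about the information contained in local values. They do not address the cost of learning or computing those values.

## 2 Preliminaries

### 2.1 Cooperative Games

There are $N\ge2$ agents, each with at least two actions. The joint action space is $\mathcal A=\prod_n\mathcal A^n$, and $A=|\mathcal A|$. Whenever $m$ appears, every $\mathcal A^n$ equals $\{0,\dots,m-1\}$. A policy is *distributed* if it is a product of local policies.

A *table* is an element $Q$ of $\mathcal Q=[0,1]^{\mathcal A}$. Its *support* is $\{a:Q(a)>0\}$, and it is *normalized* if $\max Q=1$. A joint action $a$ is *$\epsilon$-optimal* if $Q(a)\ge\max Q-\epsilon$. We write $\langle\pi,Q\rangle=\sum_a\pi(a)Q(a)$.

If a normalized table is the reward of a single-state discounted game, then $\langle\pi,Q\rangle=V^\pi/V^*$. In a finite Markov decision process (MDP) with rewards in $[0,1]$ and discount $\gamma\in(0,1)$, the table at state $s$ is $(1-\gamma)Q^*(s,\cdot)$.

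### 2.2 Projection Schemes

**Definition.** A *scheme* of shape $(d_1,\dots,d_T)$ processes an unknown table $Q$ as follows.

- In round $t$, it selects a continuous map $F_t:\mathcal Q\to\mathbb R^{d_t}$ and receives $y_t=F_t(Q)$. The selection is an arbitrary function of $y_1,\dots,y_{t-1}$.
- It outputs a policy $\pi_Q\in\Delta(\mathcal A)$, which is an arbitrary function of the *transcript* $(y_1,\dots,y_T)$.

The *capacity* and *score* of the scheme are
$$K=\prod_{t=1}^T(d_t+1),\qquad v=\inf_{Q\text{ normalized}}\langle\pi_Q,Q\rangle .$$
We denote by $v^*$ the supremum of the scores of all schemes of a given shape.

Only the maps $F_t$ have to be continuous. The agents may pool their local values, read them with infinite precision, break ties by any convention, and share randomness when they act.

### 2.3 The Optimistic Projection

Given $\beta>0$ and a reference $\zeta\in\Delta(\mathcal A)$ of full support, the projection of [MAOSQL] is
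$$\hat Q^n(b)=\frac1\beta\ln\sum_{a\in\mathcal A}\zeta(a)\,e^{\beta Q(b,a^{-n})},\qquad b\in\mathcal A^n. \tag{1}$$
We call a scheme *optimistic* if every round has this form, with one reference shared by all agents. Such a scheme has $d_t=Nm$.

An iterative algorithm may count as a single round. Consider a single-state game, and fix the initialization and hyper-parameters of MAOSQL. Its $Nm$ local values after any fixed number of iterations depend continuously on the reward, and so does any uniform limit of them. MAOSQL is therefore a scheme of shape $(Nm)$, whatever rule turns its final values into a policy.

The same holds for maximizing over teammates' actions, for averaging over a fixed behavior policy, and for any fixed number of continuous training updates from a fixed initialization. A new round is needed only when a discontinuous decision, such as committing an agent to its greedy action, affects later computation.

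## 3 Limits of Projection Schemes

Proofs for this section are in Appendix A.

### 3.1 Indistinguishable Games

Two games with the same transcript and disjoint supports force a score of at most $1/2$. To reach exponentially small scores, we need many such games at once.

**Theorem 1.** *(Adaptive Tverberg Theorem) Let $q\ge2$ be a prime power, and let $1\le k<q$ be an integer. Suppose that a scheme has capacity $K$ and that*
$$kA>(q-1)K .$$
*Then there are $q$ normalized tables with the same transcript such that every joint action lies in the support of at most $k$ of them.*

The proof measures a family of $q$-tuples of tables by an equivariant covering number, known as its genus. We show that a scheme of capacity $K$ can only separate families of genus at most $(q-1)(K-1)$. The family in the theorem has larger genus.

### 3.2 The Best Achievable Score

A natural scheme keeps a set of candidates containing an optimal joint action. In round $t$, it divides the candidates into $d_t+1$ nearly equal parts and compares the maxima of the parts. At the end it guesses uniformly among the survivors. We call this the *splitting scheme*.

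**Theorem 2.** *(Value of a Projection Scheme) Fix a shape of capacity $K$, and let $q=\lceil A/K\rceil$.*

1. *The splitting scheme has score at least $1/q$, and every scheme has score at most $K/A$. Thus*
$$\frac1{\lceil A/K\rceil}\le v^*\le\frac KA .$$
2. *If $q=1$, if $q$ is a prime power, or if $K$ divides $A$, then $v^*=1/q$. Moreover, $v^*\le1/2$ whenever $K<A$.*
3. *For every $q\ge2$ that is not a prime power, there are a two-agent action space and a one-round shape with $\lceil A/K\rceil=q$ and $v^*>1/q$.*

In particular, a single projection needs $m^N-1$ coordinates before its score can exceed $1/2$. This is the dimension of the whole table modulo constants.

Part 3 shows that the arithmetic condition cannot be dropped. For example, take two agents with $11$ and $31$ actions and one round of $67$ values. Then $q=6$, but the construction gives $v^*\ge57/341>1/6$.

The hard tables may contain exact ties. If local values are inexact, the same bounds hold for games without ties.

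**Corollary 1.** *(Games with a Gap) Suppose that every $F_t$ is $1$-Lipschitz in the maximum norm, as (1) is. Suppose also that an adversary may change each reported value by at most $\eta\in(0,1)$. Then the upper bounds in Theorem 2 hold even over normalized tables whose best joint action exceeds all others by at least $\eta$.*

The score also determines the loss in discounted problems.

**Corollary 2.** *(Discounted Problems) Apply a scheme separately to the table $(1-\gamma)Q^*(s,\cdot)$ at each state. Suppose that $q=\lceil A/K\rceil$ is a prime power or that $K$ divides $A$. Then the smallest worst-case value of $\|V^*-V^\pi\|_\infty$ over finite MDPs, among schemes of the given shape, is*
$$\frac{q-1}{(1-\gamma)(q-\gamma)} .$$

**Random projections.** Suppose a scheme is drawn at random from $B$ schemes of one shape. Running all $B$ side by side and mixing their outputs gives a deterministic scheme of shape $(Bd_1,\dots,Bd_T)$. Hence the worst-case expected reward is at most $\prod_t(Bd_t+1)/A$. Some limit on randomness is necessary, since a small, continuously distributed perturbation of a fixed table removes its ties almost surely.

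## 4 Algorithm Design

The splitting scheme compares arbitrary sets of joint actions. The projection (1) is much more constrained, because all its $Nm$ values come from one reference by changing one coordinate. We show that it nevertheless comes close to the limit in Theorem 2. Proofs are in Appendix B.

For a nonempty set $C\subseteq\mathcal A$, define the full-support reference
$$\zeta_C=(1-e^{-\beta})\,\mathrm{Unif}(C)+e^{-\beta}\,\mathrm{Unif}(\mathcal A).$$

**Lemma 1.** *Let $\delta=(\ln A)/\beta$. Under the reference $\zeta_C$, for all $n$ and $b$,*
$$\Big|\hat Q^n(b)-\max_{c\in C}Q(b,c^{-n})\Big|\le\delta .$$

### 4.1 One Round

By Lemma 1, the local values inspect all joint actions within Hamming distance one of $C$. This suggests choosing $C$ to be a perfect code.

**Theorem 3.** *(Hamming References) Let $m$ be a prime power, and let $N=(m^j-1)/(m-1)$ for an integer $j\ge2$. There is a one-round optimistic scheme, with a correlated output policy, that on every table plays a $2\delta$-optimal joint action with probability at least*
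$$\frac{N(m-1)+1}{m^N}.$$

As $\beta\to\infty$, this score is within a factor $m/(m-1)$ of the best possible for any continuous map into $\mathbb R^{Nm}$.

### 4.2 Many Rounds

A *prefix* $u$ assigns actions to the first $|u|$ agents. We write $uv$ for concatenation and $0^j$ for a string of $j$ zeros. Let $[u]$ be the set of joint actions extending $u$, and put
$$M(u)=\max_{a\in[u]}Q(a).$$
By Lemma 1, one round with reference $\zeta_{[u]}$ provides two kinds of estimates, each with error at most $\delta$:

- The value $\tilde M(u)=\max_{a\in[u]}\hat Q^1(a^1)$ estimates $M(u)$.
- If $|u|<N$, the value $\hat Q^{|u|+1}(b)$ estimates $M(ub)$.

Committing one agent per round therefore takes $N$ rounds. To commit $\kappa$ agents at once, we must compare $m^\kappa$ continuations using a single reference.

Our algorithm uses previously committed agents for this comparison. Call a committed agent a *probe* if switching its action to $0$ is known to lower the attainable value. We assign one continuation to each probe. The reference contains that continuation only together with the mistake of its probe. When a probe evaluates its committed action, it repairs its own mistake and leaves the other mistakes in place. Its local value is then high only if its own continuation is good.

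It remains to find probes. We try to set all remaining agents to $0$. If this loses little value, we are finished. Otherwise, bisection finds an agent for which $0$ is a mistake.

---

**Algorithm 1** Optimistic Projection with Probes

**Parameters:** an integer $\kappa\ge1$ and $\epsilon\in(0,1)$. Set $\ell=m^\kappa$, $\Delta_i=\epsilon(8N)^{-i}$, $\delta=\Delta_{\ell+1}$ and $\beta=(\ln A)/\delta$.

Start with the empty prefix $u$, and stop as soon as $|u|=N$.

**Phase 1.** For stages $i=1,\dots,\ell$:

1. Put $J=N-|u|$. Call $j\in\{0,\dots,J\}$ *good* if $\tilde M(u0^j)\ge\tilde M(u)-j\Delta_i$.
2. If $J$ is good, set $u\leftarrow u0^J$ and stop.
3. Otherwise, bisect between the good index $0$ and the bad index $J$ to find a good $j$ with $j+1$ bad.
4. Put $w_i=u0^j$ and $n_i=|w_i|+1$. Choose $b$ maximizing $\hat Q^{n_i}(b)$ under $\zeta_{[w_i]}$, and set $u\leftarrow w_ib$.

**Phase 2.** Repeat:

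5. Let $v_1,\dots,v_\ell$ list all words of length $\min(\kappa,N-|u|)$, with repetitions if needed.
6. Let $u_{(i)}$ be $u$ with its entry $u^{n_i}$ replaced by $0$. Project with reference $\zeta_C$, where $C=\bigcup_i[u_{(i)}v_i]$.
7. Choose $i$ maximizing $\hat Q^{n_i}(u^{n_i})$, and set $u\leftarrow uv_i$.

---

**Theorem 4.** *(Correctness of Algorithm 1) On every table, every prefix $u$ held by Algorithm 1 satisfies $M(u)\ge\max Q-\epsilon$. For every integer $t\ge0$, the prefix has length at least $\min(N,\kappa t)$ after at most*
$$m^\kappa\big(\lceil\log_2N\rceil+2\big)+t$$
*rounds.*

Together with Theorem 2, this determines the exponent of the score throughout the range in which it changes.

**Corollary 3.** *(Round Complexity) Fix $m\ge2$, $\epsilon\in(0,1)$ and $\theta>0$. Let $N\to\infty$ and $T=\lfloor\theta N/\log_mN\rfloor$.*

1. *If $\theta\le1$, the best score in $T$ rounds is $m^{-(1-\theta+o(1))N}$. This holds both for arbitrary schemes with $Nm$ values per round and for optimistic schemes with distributed outputs.*
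2. *If $\theta>1$ and $N$ is large, an optimistic scheme finds an $\epsilon$-optimal joint action in every table within $T$ rounds.*

*The optimistic schemes use correlated references and $\beta=\epsilon^{-1}\exp(O(N/\log^2N))$.*

The large $\beta$ pays for the probes. With constant $\kappa$, Algorithm 1 uses a $\beta$ polynomial in $N$ and takes $N/\kappa+O(\log N)$ rounds.

If each agent may have its own reference, probes are unnecessary. For $N\ge m$, take $\kappa=\lfloor\log_mN\rfloor$ and let agent $i\le m^\kappa$ estimate $M(uv_i)$ using $\zeta_{[uv_i]}$. Each round loses at most $2\delta$. Thus $\lceil N/\kappa\rceil$ rounds suffice with $\beta=2N^2(\ln m)/\epsilon$.

## 5 Examples

Table 1 evaluates Theorem 2 for team sizes that occur in the experiments of [MAOSQL]. For foraging, we count the five actions described there. Each entry is a worst case over all games of the stated size.

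| Size of | $N$ | $m$ | Best score from one round of $Nm$ values | Rounds needed to exceed $1/2$ |
|---|---|---|---|---|
| Matrix game | 2 | 3 | $1/2$ | 2 |
| Tensor game | 3 | 3 | $1/3$ | 2 |
| Foraging, 3 agents | 3 | 5 | $1/8$ | 2 |
| Foraging, 6 agents | 6 | 5 | between $1/505$ and $1/504$ | 3 |

Table 1: Limits of arbitrary deterministic continuous projections.

## 6 Related Work

**Value decomposition and coordination.** The projection viewpoint and formula (1) come from [MAOSQL], and miscoordination is discussed by Wei & Luke (2016). Earlier negative results examine particular mixing classes or training dynamics (Son et al. (2019); Mahajan et al. (2019); Ye et al. (2022)). Theorem 2 assumes only determinism, continuity and the number of values retained.

Known remedies include ordering conventions (Boutilier (1996)), agent-by-agent decisions (Bertsekas (2021)) and random reward perturbations (Jiang & Lu (2023)). Algorithm 1 improves the $N$ rounds of agent-by-agent commitment by the optimal logarithmic factor. Its probes resemble the sensitive coordinates of decision-tree complexity (Nisan (1991)).

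**Continuous measurements.** Borsuk–Ulam arguments for continuous encoders are classical in approximation theory (DeVore et al. (1989)). Krieg, Novak & Ullrich (2024) study the adaptive model used here, with one number per round. They approximately recover any vector in $\mathbb R^D$ from $\lceil\log_2D\rceil+1$ measurements, and observe that randomization reduces this to a constant.

The closest lower bound is due to Ullrich (2026), who also uses the genus. It states that $T$ adaptive scalar measurements confuse two antipodal points of any sphere in $\mathbb R^D$ when $2^T\le D$. This corresponds to the case $q=2$, $d_t=1$ of Theorem 1. A pair of confusable games bounds the score only by $1/2$. The exponentially small scores in Theorem 2 and Corollary 3 require many games at once and vector-valued rounds.

**Tverberg theory.** For $T=1$ and $k=1$, Theorem 1 is the topological Tverberg theorem (Bárány et al. (1981); Özaydin (1987)). Nonadaptive versions with overlapping supports appear in Sarkaria (1991) and Blagojević et al. (2014). Our configuration space is the deleted join used in that literature.

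Multiplying the sizes of colored covers of a base and its fibers is a standard device in the theory of widths (Gromov (1988)). Theorem 2(3) adapts the counterexample of Frick (2015), which builds on Mabillard & Wagner (2015). We add a general-position step to turn it into a better policy. Partitions play a similar extremal role for exponential families in Rauh (2011).

## 7 Conclusions and Future Work

A deterministic continuous projection onto $Nm$ values improves on uniform guessing by a factor of at most $Nm+1$ in the worst case. Changing the formula for the local Q-function therefore cannot by itself eliminate miscoordination. Alternating projections with discrete commitments can, and for fixed $m$ the optimistic projection does so in asymptotically the fewest possible rounds.

We have not determined whether $O(N/\log N)$ rounds suffice with a shared *distributed* reference, or with a shared reference and polynomial $\beta$. The exact value of $v^*$ outside the cases of Theorem 2(2) also remains open.

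## A Omitted Proofs in Section 3

### A.1 Topological Tools

We use two known results. A group action is *fixed-point-free* if no point is fixed by the whole group.

**Fact 1** (Clapp & Puppe (1991), special case of Theorem 6.4). *Let $G=(\mathbb Z/p)^j$ with $p$ prime and $j\ge1$. Let $E$ and $Y$ be finite simplicial complexes with fixed-point-free simplicial $G$-actions. If $E$ is $(h-1)$-connected and $\dim Y\le h-1$ for some $h\ge1$, then there is no continuous equivariant map $E\to Y$.*

For $j=1$ this is the theorem of Dold (1983). That case suffices for the bound $K/A$ and for Corollary 3.

**Fact 2** (Frick (2015), Corollary 3). *Let $q\ge6$ not be a prime power, and let $c\ge3$ be an integer. Let $\Sigma$ be the $(q-1)c$-dimensional skeleton of a simplex. There is a continuous map $\Sigma\to\mathbb R^{qc}$ under which no $q$ points with pairwise disjoint supports have the same image.*

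For the proof of Theorem 1, let $G=(\mathbb Z/p)^j$ have order $q$. We index $q$-tuples by $G$, which acts on them by translating indices. Let $\mathcal J$ be the set of nonempty proper subsets of $G$. The translation action on $\mathcal J$ is fixed-point-free.

Call a subset $U$ of a $G$-space *split* if it is open and invariant and admits a locally constant equivariant map $U\to\mathcal J$. The empty set counts as split. We need three properties.

**(S1)** The following sets are split: open invariant subsets of split sets, unions of pairwise disjoint split sets, and preimages of split sets under continuous equivariant maps. This is immediate from the definition.

**(S2)** Let $\phi$ be a continuous equivariant map into $\mathbb R^G$. Then the set where the entries of $\phi$ are not all equal is a union of $q-1$ split sets.

Indeed, for $1\le i<q$, take the set where the $i$-th largest entry strictly exceeds the next one. On this set, map each point to the set of indices of its $i$ largest entries.

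**(S3)** A finite, $(h-1)$-connected, fixed-point-free simplicial $G$-complex cannot be covered by $h$ split sets.

Indeed, such a cover has an invariant subordinate partition of unity. Use its values as join coordinates for the $h$ maps into $\mathcal J$. This gives an equivariant map into the $h$-fold join $\mathcal J*\dots*\mathcal J$. The join is fixed-point-free and has dimension $h-1$, contradicting Fact 1.

### A.2 Proof of Theorem 1

A scheme *separates* a tuple in $\mathcal Q^G$ if its tables do not all have the same transcript.

**Lemma 2.** *Let $X\subseteq\mathcal Q^G$ be compact and invariant. If a scheme of capacity $K$ separates every tuple in $X$, then $X$ is covered by $(q-1)(K-1)$ split subsets of $\mathcal Q^G$.*

*Proof.* We use induction on the number of rounds. With no rounds, no tuple is separated, so $X$ is empty and $K=1$.

Otherwise, let $F:\mathcal Q\to\mathbb R^d$ be the first projection. Write $K=(d+1)K'$ and $g=(q-1)(K'-1)$. Define
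$$Z=\{x\in X:\ F(x_i)\text{ is the same for all }i\in G\},\qquad \bar F(x)=\frac1q\sum_{i\in G}F(x_i).$$
The set $Z$ is compact and invariant. The map $\bar F$ is continuous and invariant on all of $\mathcal Q^G$.

*Step 1: tuples separated in the first round.* Apply (S2) to each of the $d$ coordinates of $F$. This covers $X\setminus Z$ by $(q-1)d$ split sets.

*Step 2: one fiber.* Fix $y\in\bar F(Z)$. The rounds following the answer $y$ form a scheme of capacity $K'$. It separates every tuple in the compact invariant set $Z\cap\bar F^{-1}(y)$. By induction, this set is covered by split sets $U_{y,1},\dots,U_{y,g}$. Put
$$O_y=\mathbb R^d\setminus\bar F\Big(Z\setminus\bigcup_{i=1}^gU_{y,i}\Big).$$
By compactness, $O_y$ is open, and it contains $y$. Every $x\in Z$ with $\bar F(x)\in O_y$ lies in some $U_{y,i}$.

*Step 3: combining the fibers.* The sets $O_y$ cover the compact set $\bar F(Z)$. Choose $\rho>0$ so small that every open cube $D$ of side $\rho$ meeting $\bar F(Z)$ lies in one of them, denoted $O_{y(D)}$.

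For $c=0,\dots,d$, consider the pairwise disjoint open cubes
$$\rho\Big(z+\frac c{d+1}\mathbf 1+(0,1)^d\Big),\qquad z\in\mathbb Z^d .$$
These $d+1$ grids cover $\mathbb R^d$, because each coordinate of a point lies on a wall of at most one grid. Let $\mathcal D_c$ be the cubes of grid $c$ that meet $\bar F(Z)$. For $1\le i\le g$, define
$$W_{c,i}=\bigcup_{D\in\mathcal D_c}\big(\bar F^{-1}(D)\cap U_{y(D),i}\big).$$
The terms of this union are pairwise disjoint, so $W_{c,i}$ is split by (S1). By Step 2, these $(d+1)g$ sets cover $Z$.

The total number of split sets is
$$(q-1)d+(d+1)(q-1)(K'-1)=(q-1)(K-1).\qquad\square$$

*Proof of Theorem 1.* Let $X\subseteq\mathcal Q^G$ consist of the tuples of normalized tables in which each joint action belongs to at most $k$ supports. This set is compact and invariant. Suppose that the scheme separates all its tuples. By Lemma 2, it is covered by $(q-1)(K-1)$ split sets.

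Let $E$ be the space of nonnegative $G\times\mathcal A$ matrices whose entries sum to one and whose columns each have at most $k$ nonzero entries. It is the $A$-fold join of the $(k-1)$-skeleton of a simplex on $q$ vertices. That skeleton is homotopy equivalent to a wedge of $(k-1)$-spheres. Hence $E$ is homotopy equivalent to a wedge of $(kA-1)$-spheres and is $(kA-2)$-connected. A matrix fixed by $G$ has constant columns, which is impossible in $E$ because $k<q$.

Let $E_+$ be the open invariant set of matrices in $E$ with no zero row. Dividing each row by its maximum defines a continuous equivariant map $E_+\to X$. By (S1), $E_+$ is covered by $(q-1)(K-1)$ split subsets of $E$.

Outside $E_+$, the row sums are not all equal. By (S2), another $q-1$ split sets cover these points. Thus $E$ is covered by $h=(q-1)K$ split sets. The hypothesis gives $h-1\le kA-2$, which contradicts (S3). $\square$

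### A.3 Proof of Theorem 2

*Parts 1 and 2.* In round $t$, the splitting scheme partitions its candidate set $S$ into $d_t+1$ parts, each of size at most $\lceil|S|/(d_t+1)\rceil$. Assign the maximum $-1$ to an empty part. The $d_t$ differences between the maximum on one part and the maxima on the others are continuous in $Q$. They identify a part containing an optimal joint action.

For positive integers, $\lceil\lceil A/x\rceil/y\rceil=\lceil A/(xy)\rceil$. Hence at most $q$ candidates survive. On every table, the scheme plays an optimal action with probability at least $1/q$.

For the upper bounds, suppose Theorem 1 applies with parameters $(q',k)$. Its tables $Q_1,\dots,Q_{q'}$ all receive the same policy $\pi$. Therefore
$$\min_i\langle\pi,Q_i\rangle\le\frac1{q'}\sum_a\pi(a)\sum_iQ_i(a)\le\frac k{q'}. \tag{2}$$

If $K\ge A$, then $q=1$ and $v^*=1$. Assume now that $K<A$. For any prime $q'$, take
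$$k=\lfloor(q'-1)K/A\rfloor+1 .$$
Then $1\le k<q'$ and $kA>(q'-1)K$. Letting $q'\to\infty$ in (2) gives $v^*\le K/A$. This matches the lower bound when $K$ divides $A$.

If $q$ is a prime power, take $(q',k)=(q,1)$, which is allowed because $A>(q-1)K$. This gives $v^*\le1/q$. Finally, $(q',k)=(2,1)$ gives $v^*\le1/2$.

*Part 3.* Put
$$c=2q-1,\qquad d=qc+1,\qquad A=(q-1)(d+1)+1=(2q-1)(q^2-q+1).$$
Give the two agents $2q-1$ and $q^2-q+1$ actions. Then $\lceil A/(d+1)\rceil=q$.

Let $\Sigma\subseteq\Delta(\mathcal A)$ consist of the distributions with at most $(q-1)c+1$ support points. We first show that the map $f:\Sigma\to\mathbb R^{qc}$ of Fact 2 can be chosen with at most $q$ points in each fiber. This is a classical general-position argument, going back to Hurewicz.

The property in Fact 2 is open in the uniform norm, because the $q$-tuples with pairwise disjoint supports form a compact set. For $\tau>0$, let $\mathcal G_\tau$ be the set of continuous maps under which no $q+1$ points at pairwise distances at least $\tau$ have the same image. It is also open by compactness.

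To see that $\mathcal G_\tau$ is dense, approximate a given map by one that is affine on each simplex of a fine subdivision, of mesh less than $\tau/2$. Points at pairwise distances at least $\tau$ lie in pairwise vertex-disjoint simplices. The images of $q+1$ such simplices can be translated independently by moving the images of their vertices. The translations for which all $q+1$ images meet form a polyhedral set of dimension at most
$$qc+(q+1)(q-1)c<(q+1)qc,$$
where the right side is the dimension of the space of all translations. So the vertex placements for which these images meet form a closed set with empty interior. There are finitely many families of simplices, and a small perturbation avoids all the corresponding sets.

By Baire's theorem, $\bigcap_{j\ge1}\mathcal G_{1/j}$ is dense. Choose $f$ in this intersection with the property of Fact 2, and extend it continuously to $\Delta(\mathcal A)$.

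Now fix $\eta\in(0,1)$. For a table $Q$, let $x(Q)$ be the distribution proportional to $(Q(a)-\max Q+\eta)_+$. It depends continuously on $Q$ and is supported on $\eta$-optimal actions. Use the projection
$$F(Q)=\big(f(x(Q)),\ \operatorname{dist}(x(Q),\Sigma)\big)\in\mathbb R^d .$$

If the last coordinate is positive, play uniformly on $\mathcal A$. The support of $x(Q)$ is hit with probability at least
$$\frac{(q-1)c+2}{A}=\frac{A+1}{qA}.$$

If the last coordinate is zero, then $x(Q)$ lies in a known fiber of $f|_\Sigma$. This fiber has at most $q$ points. If it has exactly $q$, two of their supports intersect. In either case, some set of at most $q-1$ joint actions meets every support in the fiber. Playing uniformly on this set hits the support of $x(Q)$ with probability at least $1/(q-1)\ge(A+1)/(qA)$.

The score is therefore at least $(1-\eta)(A+1)/(qA)$. Letting $\eta\to0$ gives $v^*\ge(A+1)/(qA)>1/q$. $\square$

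### A.4 Proofs of the Corollaries

*Proof of Corollary 1.* Take the tables $Q_i$ used in (2), choose $a_i$ with $Q_i(a_i)=1$, and put
$$Q_i'=(1-\eta)Q_i+\eta\mathbf 1_{\{a_i\}} .$$
This table is normalized, has the same support as $Q_i$, and has gap at least $\eta$. Since $\|Q_i'-Q_i\|_\infty\le\eta$, the adversary may answer every round on $Q_i'$ with the exact answer for $Q_i$. All the tables $Q_i'$ then receive the same policy, and (2) applies to them. $\square$

*Proof of Corollary 2.* For the upper bound, use the splitting scheme and put $L=\|V^*-V^\pi\|_\infty$. For an optimal action $a$, we have $V^*(s)-Q^\pi(s,a)\le\gamma L$. For any action, this difference is at most $1/(1-\gamma)$, and $\gamma L\le1/(1-\gamma)$. An optimal action is played with probability at least $1/q$ in every state. Hence
$$L\le\frac{\gamma L}q+\frac{1-1/q}{1-\gamma},$$
which rearranges to the stated bound.

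For the lower bound, fix a normalized table $Q$ and consider an MDP with two states. In state $s$, action $a$ earns $Q(a)$ and stays in $s$ with probability $Q(a)$. Otherwise the process enters an absorbing state with zero reward. Then $V^*(s)=1/(1-\gamma)$ and $(1-\gamma)Q^*(s,\cdot)=Q$.

With $x=\langle\pi_Q,Q\rangle$, we have $V^\pi(s)=x/(1-\gamma x)$. By Theorem 2(2), the infimum of $x$ over normalized tables is at most $1/q$. The worst-case loss is therefore at least
$$\frac1{1-\gamma}-\frac1{q-\gamma}=\frac{q-1}{(1-\gamma)(q-\gamma)}.\qquad\square$$

## B Omitted Proofs in Section 4

*Proof of Lemma 1.* Let $\mu=\max_{c\in C}Q(b,c^{-n})\ge0$. Every $c\in C$ has $\zeta_C(c)\ge1/A$, and $Q\le1$. Hence
$$\frac{e^{\beta\mu}}A\le e^{\beta\hat Q^n(b)}\le e^{\beta\mu}+e^{-\beta}e^\beta\le2e^{\beta\mu}\le Ae^{\beta\mu}.$$
Take logarithms and divide by $\beta$. $\square$

*Proof of Theorem 3.* Identify each action set with the field $\mathbb F_m$. Let $H$ be a $j\times N$ matrix with one nonzero column from each one-dimensional subspace of $\mathbb F_m^j$. The Hamming code $C=\ker H$ has size
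$$|C|=m^{N-j}=\frac{m^N}{N(m-1)+1}.$$
For every joint action $a$, the vector $Ha$ is a multiple of a column of $H$. Thus $a$ differs from some codeword in at most one coordinate.

Project with reference $\zeta_C$, and choose $(n,b)$ maximizing $\hat Q^n(b)$. Some optimal joint action has the form $(b',c^{-n'})$ with $c\in C$. Lemma 1 therefore gives $\hat Q^n(b)\ge\max Q-\delta$. Applying the lemma again, some $c\in C$ satisfies $Q(b,c^{-n})\ge\max Q-2\delta$. Playing $(b,c^{-n})$ with $c$ uniform in $C$ succeeds with probability at least $1/|C|$. $\square$

*Proof of Theorem 4.* Each stage of Phase 1 evaluates two endpoints and at most $\lceil\log_2N\rceil$ further indices. Step 4 reuses the round in which $\tilde M(w_i)$ was evaluated. Each iteration of Phase 2 takes one round and commits $\kappa$ further agents, or all remaining agents. This proves the count of rounds.

We now bound the decrease of $M(u)$. For $0\le i\le\ell$, we have $\delta\le\Delta_i/(8N)$.

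*Loss in Phase 1.* Suppose stage $i$ starts from $u$. For every good $j$,
$$M(u0^j)\ge M(u)-N\Delta_i-2\delta .$$
The greedy choice in step 4 gives $M(w_ib)\ge M(w_i)-2\delta$. Whether or not it stops in step 2, the stage loses at most
$$N\Delta_i+4\delta\le2N\Delta_i=\Delta_{i-1}/4 .$$
Summing the geometric series, for every $i\ge0$,
$$\text{the stages after stage }i\text{ lose at most }\Delta_i/3\text{ in total.} \tag{3}$$

*Margin of a probe.* In step 3, $j$ is good and $j+1$ is bad, so $\tilde M(w_i0)<\tilde M(w_i)-\Delta_i$. Consequently,
$$M(w_i0)<M(w_i)-\Delta_i+2\delta\le M(w_ib)-\Delta_i+4\delta . \tag{4}$$

*Loss in Phase 2.* If this phase begins, then $n_1<\dots<n_\ell\le|u|$. We show by induction that each of its at most $N$ iterations loses at most $2\delta$.

Consider an iteration starting from $u$. By the induction hypothesis, the earlier iterations lost at most $2N\delta\le\Delta_i/4$, for each $i\le\ell$. Combining this with (3) and (4) gives
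$$M(w_i0)<M(u)-\frac5{12}\Delta_i+4\delta\le M(u)-2\delta,\qquad 1\le i\le\ell. \tag{5}$$
The last inequality uses $6\delta\le3\Delta_i/8$, which holds because $N\ge2$.

Put $s_i=\max_{c\in C}Q(u^{n_i},c^{-n_i})$. By Lemma 1, the value compared in step 7 is within $\delta$ of $s_i$. Consider the effect of setting coordinate $n_i$ to $u^{n_i}$ on each part of $C$.

- The part $[u_{(i)}v_i]$ is mapped onto $[uv_i]$.
- For $i'\ne i$, the part $[u_{(i')}v_{i'}]$ is unchanged. It lies in $[w_{i'}0]$, so by (5) all its values are strictly below $M(u)-2\delta$.

The sets $[uv_i]$ cover $[u]$, so $\max_is_i\ge M(u)$. The selected index therefore satisfies $s_i\ge M(u)-2\delta$. By the second observation, this value must be attained in $[uv_i]$. Hence $M(uv_i)\ge M(u)-2\delta$, which completes the induction.

By (3) with $i=0$, the total loss is at most $\epsilon/3+2N\delta\le7\epsilon/12<\epsilon$. $\square$

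*Proof of Corollary 3.* By Theorem 2, every scheme with $T$ rounds of $Nm$ values has score at most
$$(Nm+1)^T/m^N=m^{-(1-\theta+o(1))N}.$$

For the converse, take $\kappa=\lfloor\log_m(N/\log_2^3N)\rfloor$. For large $N$ this is positive and equals $(1-o(1))\log_mN$. Then $\ell\le N/\log_2^3N$, so Phase 1 takes $O(N/\log^2N)=o(T)$ rounds. Also,
$$\beta=\epsilon^{-1}(8N)^{\ell+1}N\ln m=\epsilon^{-1}\exp(O(N/\log^2N)).$$

By Theorem 4, after $T$ rounds the prefix $u$ has length at least $\min\{N,(\theta-o(1))N\}$, and $[u]$ contains an $\epsilon$-optimal joint action. If $\theta>1$, then $|u|=N$ for large $N$, which proves part 2.

If $\theta\le1$, output the uniform policy on $[u]$. It is distributed, and on a normalized table it earns at least
$$(1-\epsilon)\,m^{-(N-|u|)}\ge m^{-(1-\theta+o(1))N}.$$
This proves part 1. $\square$
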